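# Linear Convergence of a Fully Decentralized Dual Method with Primal Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex programs with $m$ inequality constraints under the information pattern of the dual subgradient method. Each multiplier is set by its own controller, which sees only the values of its own constraint at the minimizers of the Lagrangian. The primal solution is an average of these minimizers, with weights fixed in advance.

We show that this pattern permits linear convergence. We assume the Slater condition with a known multiplier bound, a known subgradient bound, and exact minimization of the Lagrangian. The controllers know their indices and share a clock and a random seed, but have no communication links. After $\mathrm{poly}(m)\log(1/\epsilon)$ iterations, an exponential moving average of the minimizers has feasibility violation and cost error of order $\epsilon$, with probability at least $1-\epsilon$. No smoothness, strong convexity or error bound is needed. The dependence on $\epsilon$ is optimal for methods with fixed averaging weights, even centralized ones. The polynomial in $m$ has large degree, so the result concerns complexity and is not a practical algorithm.

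**Keywords:** dual methods, primal averaging, decentralized optimization, linear convergence.

## 1 Introduction

Dual subgradient methods are used for resource allocation because they require little coordination. In a network, for example, each link adjusts its price from its own load, and each user responds to the prices (see Low and Lapsley [13]). The responses need not be feasible, but suitable averages of them approach the optimal set, as shown by Sherali and Choi [18] and by Larsson, Patriksson, and Strömberg [11]. Since the averaging weights are fixed in advance, each user can form its own part of the average.

Nedić and Ozdaglar [14] quantified this recovery under the Slater condition. With stepsize $\alpha$, the average of $k$ responses has violation $O(1/(k\alpha))$ and cost error $O(\alpha+1/(k\alpha))$. Hence order $1/\epsilon^2$ iterations give accuracy $\epsilon$. They also observed that projecting the multipliers on a box, unlike projecting on a ball, keeps the computation distributed.

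Faster rates have been obtained by changing the setting. Beck, Nedić, Ozdaglar, and Teboulle [1] use strong convexity. Yu and Neely [22] obtain the rate $1/k$ by adding a proximal term to the users' problems. Fast local price rules are known for markets with special demand structure (Cole and Fleischer [4]; Cheung, Cole, and Devanur [3]). For general nonsmooth duals, recent adaptive methods still have the rate $1/\sqrt k$ up to logarithms (Prakhya, Wang, and Yurtsever [17]). Cutting-plane methods converge linearly for general convex problems (see Nemirovski, Onn, and Rothblum [15], and Paes Leme and Wong [16]). However, they need a coordinator who sees the whole subgradient and, for primal recovery, computes the weights.

Our interest is in whether this coordinator is necessary for linear convergence. We show that it is not: removing it costs at most a polynomial factor in the number of constraints.

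The starting point is that a controller whose price affects another constraint can send bits by moving that price. Signaling through actions is familiar from games and bandit problems (Hart and Mansour [9]; Boursier and Perchet [2]). Here the channels are unknown. They may work in one direction only, and only when all other prices take particular values. Moreover, a direct simulation of a cutting-plane method over these channels would not converge linearly. Each of its order $\log(1/\epsilon)$ cuts would take order $\log(1/\epsilon)$ bits, a loss already visible in Tsitsiklis and Luo [19]. A party that knows a whole cut can round it relative to the current geometry (Vempala, Wang, and Woodruff [20]), but our controllers each know one coordinate. Finally, the primal average has order $\log(1/\epsilon)$ terms, and each term could reveal another channel that must be kept available.

The contributions of this paper are as follows:

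- A randomized decentralized dual method that reaches accuracy $\epsilon$ in $\mathrm{poly}(m)\log(1/\epsilon)$ iterations under the assumptions listed in the abstract. Its primal output is a moving average with a constant factor. We also give a lower bound of the same order in $\epsilon$ for all methods with fixed weights.
- A variant for the running average of [14], with error $\mathrm{poly}(m)\log k/k$ at a prescribed horizon $k$.
- Two tools that remove the extra logarithms. One is a minimization procedure that exchanges only $\mathrm{poly}(m)$ bits per digit of accuracy when the subgradient is split by coordinates. The other realizes arbitrary local weights with only $\mathrm{poly}(m)$ distinct price vectors.

We use several known ideas. These are Huard's method of centers [10], the shallow cuts and the passage from membership to separation of Yudin and Nemirovski (see [7], and also [12]), hashing of sums (see Viola [21]), backtracking over noisy tests ([6], [8]), and expansions in a non-integer base (see [5]).

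In Section 2, we state the model and put the dual problem in unconstrained form. In Section 3, we study a group of controllers that can already communicate. In Section 4, we describe the averaging scheme. In Section 5, we construct the method and prove the rate estimates. Section 6 contains closing remarks.

## 2 Primal and Dual Problems

In this section, we define decentralized dual methods and reduce primal recovery to bounding a single quantity.

### 2.1 Notation and Terminology

We write $x'y$ for the inner product, $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $e_j$ for the coordinate vectors. The vector $u^+$ is the positive part of $u$. The symbol $\mathrm{poly}(m)$ denotes a quantity bounded by a universal polynomial in $m$.

The primal problem is
$$\text{minimize } f(x)\quad\text{subject to } g(x)\le 0,\ x\in X,$$
where $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are convex and $X$ is closed and convex. We assume that the optimal value $f^*$ is finite. The dual function is $q(\mu)=\inf_{x\in X}\{f(x)+\mu'g(x)\}$.

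At iteration $k$, a *dual method* chooses $\mu_k\ge0$ and receives a response
$$x_k\in\operatorname*{argmin}_{x\in X}\{f(x)+\mu_k'g(x)\}.$$
Ties are broken arbitrarily, possibly depending on the history. The method is *decentralized* if the $j$-th component of $\mu_k$ depends only on $j$, $k$, the values $g_j(x_0),\dots,g_j(x_{k-1})$, the public parameters, and a seed. The public parameters are $m$, the target accuracy, and the bounds $B$ and $L$ below. The seed is a sequence of independent uniform random numbers, common to all controllers and independent of the problem. We count iterations and do not charge for local computation.

### 2.2 Slater Condition and an Unconstrained Dual

**Assumption 1** *(Slater Condition)* There is $\bar x\in X$ with $\gamma=\min_j\{-g_j(\bar x)\}>0$. The scalar $B>0$ satisfies $B\ge 2(f(\bar x)-q(\bar\mu))/\gamma$ for some $\bar\mu\ge0$.

**Assumption 2** *(Bounded Subgradients)* For every $\mu\in[0,B]^m$ a response exists, and every response $x$ satisfies $\|g(x)\|_\infty\le L$.

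Assumption 2 holds for some $L$ when $X$ is compact. Under Assumption 1 there is no duality gap, and there is a dual optimal $\mu^*$ with $\|\mu^*\|\le B/2$ (see [14], Lemma 1). We divide $f$, $g$ and $\mu$ by $BL$, $L$ and $B$, respectively. Thus, *in all lemmas and proofs, we take $B=L=1$.*

**Lemma 1** Let Assumption 1 hold. Let $\hat x=\sum_k\alpha_kx_k$ and $\hat\mu=\sum_k\alpha_k\mu_k$ be finite convex combinations, and suppose that
$$\sum_k\alpha_k\,g(x_k)'(\nu-\mu_k)\le\epsilon\qquad\text{for all }\nu\in[0,1]^m. \tag{1}$$
Then $\|g(\hat x)^+\|_1\le2\epsilon$, $|f(\hat x)-f^*|\le\epsilon$, and $q(\hat\mu)\ge f^*-\epsilon$.

**Proof.** We have $f(x_k)=q(\mu_k)-\mu_k'g(x_k)$. By convexity and by maximizing over $\nu$ in (1),
$$f(\hat x)+\|g(\hat x)^+\|_1\le\sum_k\alpha_kq(\mu_k)+\epsilon\le q(\hat\mu)+\epsilon\le f^*+\epsilon.$$
Also, $f(\hat x)\ge q(\mu^*)-(\mu^*)'g(\hat x)\ge f^*-\frac12\|g(\hat x)^+\|_1$. The three estimates follow. ■

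Let $\Pi$ be the componentwise projection on $[0,1]$, and define
$$F_0(u)=-q(\Pi u)+\|u-\Pi u\|_1,\qquad u\in\mathbb R^m.$$

**Lemma 2** Let Assumption 2 hold, and let $x$ be a response to $\mu=\Pi u$. Define $s_j=-g_j(x)$ if $u_j\in[0,1]$, $s_j=1$ if $u_j>1$, and $s_j=-1$ if $u_j<0$. Then $F_0$ is convex, $s$ is a subgradient of $F_0$ at $u$, and
$$g(x)'(\nu-\mu)\le s'(u-\nu)\qquad\text{for all }\nu\in[0,1]^m. \tag{2}$$

**Proof.** Since $|g_j(x)|\le1$, the function $\phi_j(t)=-g_j(x)(\Pi t-\mu_j)+|t-\Pi t|$ is convex, and $s_j\in\partial\phi_j(u_j)$. The definition of $q$ gives $F_0(v)\ge-q(\mu)+\sum_j\phi_j(v_j)$, with equality at $v=u$. Hence $s$ is a subgradient. A function with a subgradient at every point is convex. Relation (2) holds coordinate by coordinate, again because $|g_j(x)|\le1$. ■

The controllers draw $\zeta$ uniformly from $[0,1]^m$ and work with $F(u)=F_0(u+\zeta)$. To *post* $u$ means to use the multiplier $\Pi(u+\zeta)$.

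Every point that we post is computed from rational data by arithmetic operations and square roots. It therefore belongs to a fixed countable set. With probability one, $F$ is differentiable on that whole set. We fix such a $\zeta$ and consider gradients only at points of this set. By Lemma 2, posting $u$ then reveals to controller $j$ the $j$-th component of
$$s(u)=\nabla F(u)\in[-1,1]^m,$$
however ties are broken.

## 3 Minimization by a Group of Controllers

In this section, we consider a set $S$ of $d\le m$ controllers, called members. The other coordinates are held at a fixed vector $\bar u$. An *operation* consists of one iteration, followed by the broadcast of one bit from each member to all members. We implement these broadcasts in Section 5.

The members minimize convex functions $G:\mathbb R^d\to\mathbb R$ satisfying
$$\tfrac12\|u\|_1-2m\le G(u)-G(0)\le2\|u\|_1. \tag{3}$$
An iteration at $u$ reveals to member $j$ the component $\xi_j(u)$ of a fixed subgradient $\xi(u)$ of $G$.

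### 3.1 Slope Queries

Fix a positive integer $H=\mathrm{poly}(m)$. A *slope query* consists of a point $u$, a $d\times d$ matrix $A$, and a scalar $\Delta>0$, all known to the members. It concerns the vector
$$b=A'\xi(u)/\Delta=\sum_j\xi_j(u)A'e_j/\Delta.$$
The terms of this sum may be very large even when the sum is small.

Member $j$ forms a *share* $a_j$ by rounding $m^2H\,\xi_j(u)A'e_j/\Delta$ to a nearest integer vector. Let $a=\sum_ja_j$ and $\hat b=a/(m^2H)$, so that $\|\hat b-b\|\le1/H$. The *answer* to the query is $\hat b$ if $\|\hat b\|\le H+1$, and is the word "steep" otherwise. In the second case, $\|b\|>H$.

The next lemma shows that the cost of these answers does not depend on the size of the shares.

**Lemma 3** Let $\eta\in(0,1/2]$. A deterministic procedure with at most $T$ slope queries can be simulated in $\mathrm{poly}(m)(T+\log(1/\eta))$ operations, so that all members obtain its output with probability at least $1-\eta$.

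**Proof.** Let $Q=2m^2H(H+1)+1$. For each query, the members broadcast their shares modulo $Q$. They obtain the vector $\hat a\equiv a\pmod Q$ with $\|\hat a\|_\infty<Q/2$. If $a=\hat a$, they know the answer. If $a\ne\hat a$, the answer is "steep". It remains to decide which case holds.

*A zero test.* Suppose that the members hold integer vectors $v_j$ of a common length. They take a fresh vector $\alpha$ from the seed and broadcast $k_j=\lfloor 8m\{\alpha'v_j\}\rfloor$, where braces denote the fractional part. They accept if $\sum_jk_j$ is congruent modulo $8m$ to one of $0,-1,\dots,-(m-1)$.

If $\sum_jv_j=0$, they always accept. Otherwise, $8m\,\alpha'\sum_jv_j$ is uniform modulo $8m$, and acceptance requires it to lie in a fixed arc of length less than $2m$. This has probability at most $1/4$. To test $a=\hat a$, the first member subtracts $\hat a$ from its share. By concatenating vectors, any number of such equations can be tested jointly at the same cost.

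*Backtracking.* The members keep a stack of queries, each with a verdict "equal" or "unequal". In one step, they jointly test all the verdicts "equal" on the stack. If the test rejects, they remove the top query. Otherwise, they make the next query determined by the stack, if there is one. They test its equation and put it on the stack with the resulting verdict. Only a verdict "equal" can be wrong.

The part of the stack below the first wrong verdict is an initial part of the true run. Let $D$ be the number of queries of the true run beyond this part, plus the number of stack entries beyond it. Initially $D\le T$. The state $D=0$ is absorbing and gives the correct output.

When $D>0$, a step decreases $D$ by one with conditional probability at least $3/4$. Indeed, with this probability it removes an entry if some verdict is wrong, and adds a correct entry otherwise. A step never increases $D$ by more than one. By comparison with independent steps and Hoeffding's inequality, after $T'\ge4T$ steps we have $D>0$ with probability at most $e^{-T'/32}$. Each step takes $\mathrm{poly}(m)$ operations. ■

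### 3.2 A Method of Centers

The answer "steep" gives no direction, so it does not provide a cut. We recover cuts from the geometry of the level sets.

Let $\kappa=16m^2$. For a point $c$, an invertible matrix $A$ and a scalar $\Delta>0$, define
$$\psi(v)=\frac{G(c+Av)-G(c)}{\Delta},\qquad C=\{v\mid\psi(v)\le1\}.$$
We call $(c,A,\Delta)$ a *frame* if $\frac14\mathbb B\subseteq C\subseteq\kappa\mathbb B$. The slope query $(c+Av,A,\Delta)$ concerns a subgradient of $\psi$ at $v$.

For a frame and any $v\in C$, we have $-v/(4\kappa)\in C$. Since $\psi(0)=0$, convexity gives $\psi(v)\ge-4\kappa$. Consequently,
$$\Delta\le G(c)+\Delta-\min G\le5\kappa\Delta. \tag{4}$$
The gauge $p(v)=\inf\{t>0\mid v\in tC\}$ is convex and $4$-Lipschitz. By convexity along rays, $\psi\le p$ on $C$ and $\psi\ge p$ outside $C$.

**Lemma 4** There is a choice $H=\mathrm{poly}(m)$ such that, given a frame, each of the following tasks takes $\mathrm{poly}(m)$ slope queries:

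(a) Given $v\in\frac12C$, compute $\psi(v)$ within $1/8$.

(b) Given $y$, either assert correctly that $y\in2C$, or find $\pi$ with $\pi'(v-y)<0$ for all $v\in C$.

**Proof.** Set
$$M=400,\quad h=\frac1{80Mm\kappa},\quad\delta=Mh^2,\quad\omega=\frac{\delta}{32\kappa},\quad H=\frac{20\kappa}{\omega}.$$
If $p(v)\le1-\omega$, then $v+\frac\omega4\mathbb B\subseteq C$. The subgradients of $\psi$ at $v$ therefore have norm at most $4(1+4\kappa)/\omega\le H$. Thus the answer "steep" at $v$ implies $p(v)>1-\omega$.

(a) Walk from $0$ along a segment of length at most $\kappa+1$, querying at equal steps of length at most $H^{-2}$. Suppose that no answer is "steep". The slopes along the segment are nondecreasing and are bounded by $H+2$ in absolute value. Their left and right Riemann sums enclose the value of $\psi$ at the endpoint and differ by at most $3/H$. Using the answers in place of the slopes adds an error of at most $(\kappa+1)/H$. We thus obtain the value within $\omega$. On a segment in $\frac12C$ no answer is "steep", which proves (a).

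(b) We first evaluate $p$. For a unit vector $e$, query $t_ie$ with $t_i=i/H^2$, $i=0,1,\dots$. Stop at the first $k\ge1$ for which the answer is "steep" or the estimate of $\psi(t_ke)$ exceeds $1-\omega$. Then $t_{k-1}e\in C$, so $t_k\le\kappa+1$ and $p(t_ke)\le1+4/H^2$. Both stopping conditions imply $p(t_ke)\ge1-2\omega$. Hence $|t_kp(e)-1|\le2\omega$ and $t_k\ge1/8$, which gives $|p(e)-1/t_k|\le16\omega$. By homogeneity, we can evaluate a function $\tilde p$ with $|\tilde p-p|\le\delta$ on $2\kappa\mathbb B$.

If $\|y\|>\kappa$, take $\pi=y$. Otherwise, if $\tilde p(y)\le3/2$, assert that $y\in2C$. In the remaining case $p(y)>1.4$, and we consider
$$\Phi(v)=\tilde p(v)-M\|v-y\|^2.$$
Starting from $y$, make moves $\pm he_i$ as long as some move increases $\Phi$ by more than $\delta$. At a point $v$ reached in this way,
$$0\le\Phi(v)-\Phi(y)\le4\|v-y\|+2\delta-M\|v-y\|^2.$$
Thus $\|v-y\|\le5/M$, and the number of moves is at most $9/(M\delta)=\mathrm{poly}(m)$.

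Let $\bar v$ be the last point, and let $\pi=2M(\bar v-y)$. The stopping rule gives
$$p(\bar v\pm he_i)-p(\bar v)\le\pm h\pi_i+4Mh^2.$$
Hence any subgradient of $p$ at $\bar v$ is within $4Mh$ of $\pi$ in every coordinate. Applying the subgradient inequality, we obtain for $v\in C$,
$$1\ge p(v)\ge p(y)+\pi'(v-y)-8Mh\kappa\sqrt d-8\|\bar v-y\|\ge p(y)+\pi'(v-y)-0.2.$$
Since $p(y)>1.4$, it follows that $\pi'(v-y)<0$. ■

**Lemma 5** Let $G$ satisfy (3), and let $\Gamma\in(0,1/2]$. A deterministic procedure with $\mathrm{poly}(m)\log(1/\Gamma)$ slope queries finds a frame $(c,A,\Delta)$ with $\Gamma/6\le\Delta\le\Gamma$ and $\|c\|_1\le6m$.

**Proof.** By (3), $(0,I,m)$ is a frame, and its level set lies in $\{u\mid\|u\|_1\le6m\}$. We show how to pass from one frame to the next.

We maintain an ellipsoid $o+E\mathbb B\supseteq C$, starting from $\kappa\mathbb B$. Apply Lemma 4(b) to the $2d$ points $o\pm Ee_i/(2d)$. If it returns a vector $\pi$, then $\pi\ne0$ and $\pi'(v-o)\le\|E'\pi\|/(2d)$ on $C$. The shallow-cut update ([7], Section 3.3) gives an ellipsoid containing this part of the old one. For $d\ge2$ the volume ratio is
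$$\frac{d+1/2}{d+1}\left(\frac{d^2-1/4}{d^2-1}\right)^{(d-1)/2}\le e^{-1/(16d)},$$
and for $d=1$ it is $3/4$. Since $C\supseteq\frac14\mathbb B$, there are at most $16d^2\ln(4\kappa)$ updates.

At the end, all $2d$ points lie in $2C$. Their convex hull contains $o+E\mathbb B/(2m^2)$. Also $o\in E\mathbb B$, because $0\in C$. Therefore
$$\frac o4+\frac{E\mathbb B}{8m^2}\subseteq\frac12C,\qquad C\subseteq\frac o4+2E\mathbb B.$$
Set $c_+=c+Ao/4$ and $A_+=AE/(8m^2)$. In the coordinates given by $(c_+,A_+)$, the old level set contains $\mathbb B$ and lies in $\kappa\mathbb B$.

Let $D=G(c)+\Delta-G(c_+)$. Since $\psi(o/4)\le1/2$, we have $D\ge\Delta/2$. By Lemma 4(a), we can estimate $D$ within $D/4$. Let $\Delta_+$ be half of this estimate, so that
$$3D/8\le\Delta_+\le5D/8.$$
The new level set $\{G\le G(c_+)+\Delta_+\}$ lies in the old one. By convexity, it contains the old one contracted toward $c_+$ by the factor $3/8$. Thus $(c_+,A_+,\Delta_+)$ is a frame, and $\Delta_+\ge\Delta/6$.

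Let $W=G(c)+\Delta-\min G$, and let $v^*$ be a minimizer in the new coordinates. Then $-v^*/\kappa$ lies in the old level set. Convexity on the segment between these two points gives $D\ge W/(1+\kappa)$. Hence
$$W_+=W-D+\Delta_+\le\Big(1-\frac1{3\kappa}\Big)W.$$
We stop at the first frame with $\Delta\le\Gamma$. By (4), this takes at most $3\kappa\ln(5\kappa m/\Gamma)+1$ steps. The bound on $c$ holds because the level sets are nested. ■

### 3.3 Stable Certificates

We next find a few nearby points whose block gradients nearly cancel. These gradients must be insensitive to small moves of all controllers, including those outside $S$.

**Lemma 6** Let $\ell,\sigma\in(0,1)$ be rational, let $k=\lceil\log_2(6/\sigma)\rceil$, and let $\theta=\sigma2^{-k}/(24m)$. Given $y\in\mathbb R^S$, in $m(k+2)$ operations the members can find their coordinates of a point $\hat y$ and of a vector $\hat s\in\frac\sigma3\mathbb Z^S$ such that $\|\hat y-y\|_\infty\le\ell$ and
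$$\|s_S(u)-\hat s\|_\infty\le\sigma\qquad\text{whenever }\|u-(\hat y,\bar u)\|_\infty\le\theta^m\ell.$$

**Proof.** The members act in increasing order of index. Member $j$ varies its coordinate in $[y_j,y_j+\ell_j]$, where $\ell_j=\theta^{j-1}\ell$, while the others wait. It bisects the interval $k$ times, keeping a half on which $s_j$ increases least. This gives endpoints $u^-,u^+\in\mathbb R^m$ at distance $2^{-k}\ell_j$, with $s_j(u^+)-s_j(u^-)\le\sigma/3$. It fixes $\hat y_j$ at the midpoint, and obtains $\hat s_j$ by rounding $s_j(u^-)$ down to a multiple of $\sigma/3$.

Each later member moves by at most $\theta\ell_j$. A point $u$ as in the statement is therefore within $2\theta\ell_j$ of $(u^-+u^+)/2$ in every coordinate. The monotonicity relations $(s(u^\pm)-s(u))'(u^\pm-u)\ge0$ give
$$s_j(u^-)-8m\theta2^k\le s_j(u)\le s_j(u^+)+8m\theta2^k.$$
Since $8m\theta2^k=\sigma/3$, the result follows. ■

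**Proposition 1** Let Assumption 2 hold, and let $\tau,r\in(0,1/2]$ be rational. There is a rational $\chi\in(0,1)$, depending only on $m$ and $\tau$, with $\log(1/\chi)=O(m\log(m/\tau))$ and the following property. In $\mathrm{poly}(m)\log(1/(\tau r))$ operations, with probability at least $1-\tau/m^4$, the members obtain $z,\hat s^1,\dots,\hat s^{m+1}\in\mathbb R^S$, a probability vector $\lambda\in\mathbb R^{m+1}$, and their own coordinates of $y^1,\dots,y^{m+1}\in\mathbb R^S$, such that:

(a) $\|z\|_1\le6m$, and $\|y^i-z\|_\infty\le r$ for all $i$.

(b) $\|\sum_i\lambda_i\hat s^i\|_\infty\le\tau$.

(c) $\|s_S(u)-\hat s^i\|_\infty\le\tau$ whenever $\|u-(y^i,\bar u)\|_\infty\le\chi r$.

On this event, the output is a deterministic function of $F,S,\bar u,\tau$ and $r$.

**Proof.** Set
$$\Gamma=\frac{\tau r}{100\kappa^2},\qquad\ell=\frac{\Gamma}{50m},\qquad\sigma=\frac{\Gamma}{20r}.$$
Let $G_1(u)=F(u,\bar u)$. This function is $1$-Lipschitz in the $1$-norm. Since $q$ varies by at most $m$ on the unit cube, $G_1(u)-G_1(0)\ge\|u\|_1-2m$. Apply Lemma 5 to $G_1$, and let $z$ be the resulting center. Then apply Lemma 5 to
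$$G(u)=G_1(u)+\tau\|u-z\|_1,\qquad\xi(u)=s_S(u,\bar u)+\tau\,\mathrm{sign}(u-z),$$
which also satisfies (3), and obtain a frame $(c,A,\Delta)$. We simulate both runs by Lemma 3 with $\eta=\tau/(2m^4)$, and assume that both simulations succeed. The rest of the procedure is deterministic.

*Location of the level set.* By (4), applied to both runs, $G\le\min G_1+10\kappa\Gamma$ on $c+AC$. Hence this set lies within $1$-norm distance $R=10\kappa\Gamma/\tau=r/(10\kappa)$ of $z$. For a unit vector $v$, the points $c\pm Av/4$ belong to the set, so $\|Av\|_1\le4R$.

*Probes.* Given a unit vector $v$, let $y=c+2\kappa Av$. Then $\|y-z\|_1\le9\kappa R=0.9r$. Also $G(y)\ge G(c)+2\Delta$, since $p(2\kappa v)\ge2$. Apply Lemma 6 to $y$, obtaining $\hat y$ and $\hat s$ with $\|\hat y-z\|_\infty\le r$. The members broadcast $\hat s$ and $\mathrm{sign}(\hat y-z)$, and form
$$\hat\xi=\hat s+\tau\,\mathrm{sign}(\hat y-z).$$
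This takes $\mathrm{poly}(m)\log(1/\tau)$ operations. For $u\in c+AC$ we have $\|y-u\|_1\le r$. The subgradient inequality at $\hat y$ therefore gives
$$\hat\xi'(y-u)\ge G(y)-G(u)-4m\ell-\sigma r\ge\Delta-0.13\,\Gamma>0.$$
Since $C\supseteq\frac14\mathbb B$, the vector $b=A'\hat\xi$ is nonzero and satisfies $b'v\ge\|b\|/(8\kappa)$.

*Cancellation.* Start from each of the $2d$ vectors $w=\pm9\kappa m\,e_i$. While $\|w\|>8\kappa$, probe $v=-w/\|w\|$ and add $b/\|b\|$ to $w$. Each step reduces $\|w\|^2$ by at least $1$, so there are $\mathrm{poly}(m)$ probes in total.

For any unit vector $e$, one of these runs starts with $e'w\le-9\kappa$ and ends with $e'w\ge-8\kappa$. Thus some probe has $e'b>0$. By the separation theorem, $0$ lies in the convex hull of the vectors $b$. As $A$ is invertible, it also lies in the convex hull of the vectors $\hat\xi$. By Carathéodory's theorem, $m+1$ probes suffice, with repetitions allowed. The members select them and the weights $\lambda$ by a fixed rule, and take their points $\hat y$ as the $y^i$. This gives (a) and (b). Part (c) follows from Lemma 6 with $\chi=\theta^m\ell/r$, which does not depend on $r$. ■

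## 4 Approximate Primal Solutions

In this section, we show how different groups can realize their own weights $\lambda$ within one fixed average. We use
$$\tilde x_1=x_0,\qquad\tilde x_{k+1}=(1-\beta)\tilde x_k+\beta x_k,\qquad\beta=\frac1{m(m+1)^2}, \tag{5}$$
and define $\tilde\mu_k$ in the same way. For $1\le t<k$, the weight of $x_{k-t}$ in $\tilde x_k$ is $w_t=\beta(1-\beta)^{t-1}$.

Divide the positive integers into *classes* by their residue modulo $J=m(m+1)$. The index $a\in\{1,\dots,m\}$ *owns* the $m+1$ classes whose elements are congruent to $a$ modulo $m$.

**Lemma 7** For every index $a$ and probability vector $\lambda\in\mathbb R^{m+1}$, there is a map $t\mapsto i(t)\in\{1,\dots,m+1\}$ that is constant on each class not owned by $a$ and satisfies
$$\sum_{t:\,i(t)=l}w_t=\lambda_l\qquad\text{for all }l.$$

**Proof.** Form a list of items. First come the classes not owned by $a$, each as one item with its total weight. Then come the remaining integers, one at a time and in increasing order.

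We have $(1-\beta)^J\ge m/(m+1)$. Hence the classes owned by $a$ together weigh at least $m$ times any single class. Likewise, the integers following $t$ in its class weigh at least $mw_t$. Thus every item is followed by items of at least $m$ times its weight.

Regard $\lambda_l$ as the capacity of bin $l$, and put each item in a bin with the largest remaining capacity. The total remaining capacity is at least $m+1$ times the weight of the current item, so the item fits. The total remaining capacity tends to zero, so every bin is filled exactly. ■

Suppose that the controllers are partitioned into groups, and that each group $S$ has points $y_S^1,\dots,y_S^{m+1}$ and weights $\lambda^S$. The group applies Lemma 7 with $a=\min S$ and obtains a map $i_S$. Define $u^t\in\mathbb R^m$ by
$$u^t_S=y_S^{\,i_S(t)}\qquad\text{for every group }S\text{ and all }t\ge1. \tag{6}$$

Within a class, at most one group varies its choice. For each class and each $l\in\{1,\dots,m+1\}$, we define a *test point* as follows. The group whose least member owns the class, if there is one, uses $y_S^l$. Every other group uses its constant choice for that class. There are $m(m+1)^2$ test points, and *every $u^t$ is a test point*. Each controller can compute its own coordinate of all these points.

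## 5 Decentralized Method under Slater

In this section, we show how groups form without communication links, and we derive the rate estimates. We fix a rational $\tau\in(0,1/2]$.

### 5.1 Communication through Responses

A *switch* of controller $i$ is a pair of previously posted points that differ at most in coordinate $i$. Every controller stores its own coordinates and observations for both points. Controller $j$ *hears* the switch if $\lfloor s_j/\tau\rfloor$ has different values at the two points.

A list of switches, in a public order, defines a directed graph with an arc $i\to j$ when $j$ hears a switch of $i$. Let $U(j)$ consist of $j$ and all controllers with a path to $j$.

**Lemma 8** Given a list of $\mathrm{poly}(m)$ switches, a fixed number $\mathrm{poly}(m)$ of iterations suffices for every $j$ to learn $U(j)$ and to receive one bit from every $i\in U(j)$.

**Proof.** In one pass through the list, the controller of each switch selects one of its two points, and the others post their common coordinates. Anyone who hears the switch identifies the selection. Thus one pass sends a bit from each controller along all its outgoing arcs.

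Each controller keeps a table with an entry $0$, $1$ or "unknown" for every index. Initially it knows only its own entry. Sending the tables takes $2m$ passes. After $m$ rounds of sending and merging, the known entries of $j$ are exactly those of $U(j)$. ■

By also sending the sets $U(i)$, controller $j$ learns its strongly connected component $S(j)$. These components are the groups, and Lemma 8 implements the broadcasts of Section 3 within them. Define the *rank*
$$\rho(j)=m(|U(j)|-1)+\min S(j)\in\{1,\dots,m^2\}.$$
Two controllers have the same rank exactly when they belong to the same group. If $i\in U(j)\setminus S(j)$, then $U(i)$ is a proper subset of $U(j)$, so $\rho(i)<\rho(j)$. Hence
$$\rho(i)>\rho(j)\quad\Longrightarrow\quad i\notin U(j). \tag{7}$$

### 5.2 The Method

With $\chi$ from Proposition 1, let $r_\rho=\tau\chi^{m^2-\rho}$. Groups of lower rank thus work on much smaller scales. This will make their influence on groups of higher rank negligible.

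The method starts with an empty list of switches and runs $m^2$ *stages*. Each stage has three steps.

1. The controllers compute their groups and ranks from the current list.

2. For $\rho=1,\dots,m^2$, the group $S$ of rank $\rho$, if there is one, applies Proposition 1 with $r=r_\rho$. The vector $\bar u$ has $\bar u_j=z_j$ for controllers of lower rank, who obtained $z_j$ earlier in this step, and $\bar u_j=0$ for controllers of higher rank. Afterward, the groups define the points (6) and the test points.

3. For each test point $v$, each $\rho\in\{1,\dots,m^2\}$ and each $i\in\{0,\dots,m\}$, the controllers post the point
$$v^{\rho,i}_j=\begin{cases}v_j&\text{if }\rho(j)\le\rho\text{ or }j\le i,\\0&\text{otherwise.}\end{cases}$$
For $i\ge1$, they add $(v^{\rho,i-1},v^{\rho,i})$ to the list as a switch of $i$.

In Step 2, each rank is allotted the worst-case number of operations, whether or not a group has that rank. Each operation is one iteration followed by one use of Lemma 8, in which all controllers take part. The schedule is therefore public. If a failed simulation leaves a later coordinate undefined, the controller posts $0$ and keeps to the schedule.

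The list never has more than $\mathrm{poly}(m)$ switches, and $\log(1/r_1)=O(m^3\log(m/\tau))$. Hence all stages together take a fixed number of iterations
$$K_0\le\mathrm{poly}(m)\log(1/\tau). \tag{8}$$

**Proposition 2** Let Assumption 2 hold. With probability at least $1-\tau$, the vector $z$ and the points $u^t$ of the last stage satisfy
$$\|z\|_\infty\le6m,\qquad\|u^t-z\|_\infty\le\tau\ \text{ for all }t,\qquad\Big\|\sum_{t\ge1}w_ts(u^t)\Big\|_\infty\le3\tau.$$

**Proof.** Proposition 1 is used at most $m^4$ times. With probability at least $1-\tau$ all these uses succeed, and we assume so. The first two estimates follow from Proposition 1(a).

Call a stage *quiet* if its switches enlarge no set $U(j)$. Since $m\le\sum_j|U(j)|\le m^2$, at least one of the $m^2$ stages is quiet. The stage after a quiet one has the same groups and ranks. By the last assertion of Proposition 1, it produces the same points and switches, so it is quiet as well. Thus the last stage is quiet.

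In the last stage, consider a group $S$ of rank $\rho$ and a test point $v$ with $v_S=y_S^l$. The point $v^{\rho,0}$ differs from $(y_S^l,\bar u)$ only in coordinates of lower rank. In those coordinates it differs by at most $r_{\rho-1}=\chi r_\rho$. By Proposition 1(c),
$$\|s_S(v^{\rho,0})-\hat s^{\,l}\|_\infty\le\tau.$$

Fix $j\in S$. The points $v^{\rho,i-1}$ and $v^{\rho,i}$ can differ only if $\rho(i)>\rho$. In that case $i\notin U(j)$ by (7). Since the stage is quiet, $j$ does not hear this switch. Therefore $\lfloor s_j/\tau\rfloor$ is constant along the chain from $v^{\rho,0}$ to $v^{\rho,m}=v$, and $\|s_S(v)-\hat s^{\,l}\|_\infty\le2\tau$.

Every $u^t$ is a test point. By Lemma 7,
$$\Big\|\sum_{t\ge1}w_ts_S(u^t)-\sum_l\lambda^S_l\hat s^{\,l}\Big\|_\infty\le2\tau.$$
Proposition 1(b) now gives the third estimate. ■

### 5.3 Rate Estimates

We can now state the main result, in the original units.

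**Proposition 3** *(Linear Convergence)* There is a polynomial $P$ with the following property. For every $m$ and $\epsilon\in(0,1/2]$, there is a decentralized dual method with a fixed number $K\le P(m)\log_2(1/\epsilon)$ of iterations and with multipliers in $[0,B]^m$. On every problem satisfying Assumptions 1 and 2, with probability at least $1-\epsilon$, its averages (5) satisfy:

(a) $\|g(\tilde x_K)^+\|_1\le2\epsilon L$.

(b) $|f(\tilde x_K)-f^*|\le\epsilon BL$.

(c) $q(\tilde\mu_K)\ge f^*-\epsilon BL$.

**Proof.** Let $\tau=1/\lceil30m^2/\epsilon\rceil$ and $N=\lceil\beta^{-1}\ln(1/\tau)\rceil$, so that $\sum_{t>N}w_t\le\tau$. Run the stages, and then post $u^N,u^{N-1},\dots,u^1$. By (8), $K=K_0+N$ has the stated size.

Assume that the estimates of Proposition 2 hold, and fix $\nu\in[0,1]^m$. Let $R_t=s(u^t)'(u^t+\zeta-\nu)$. We have
$$\Big\|\sum_{t\le N}w_ts(u^t)\Big\|_\infty\le4\tau,\qquad\|z+\zeta-\nu\|_\infty\le7m.$$
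Writing $u^t=z+(u^t-z)$, we obtain
$$\sum_{t\le N}w_tR_t\le28m^2\tau+m\tau\le29m^2\tau. \tag{9}$$

By (2), this bounds the contribution of the last $N$ iterations to the sum in (1). The earlier iterations have total weight at most $\tau$, and each satisfies $g(x_k)'(\nu-\mu_k)\le m$. Hence the sum is at most $30m^2\tau\le\epsilon$, and Lemma 1 applies. ■

The accuracy need not be chosen in advance. Run the method successively with $\epsilon=2^{-2^i}$, $i=0,1,\dots$, and report the average at the end of the last completed run. At iteration $k\ge P(m)$, that run has $\epsilon\le2^{-k/(4P(m))}$. By the Borel–Cantelli lemma, estimates (a)–(c) hold with this geometrically decreasing bound for all sufficiently large $k$, almost surely.

We next consider the running average $\hat x_k=\frac1k\sum_{i<k}x_i$ used in [14].

**Proposition 4** Let Assumptions 1 and 2 hold. For each prescribed horizon $k\ge2$, there is a decentralized dual method such that, with probability at least $1-1/k$,
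$$\|g(\hat x_k)^+\|_1\le\mathrm{poly}(m)\,L\,\frac{\log k}{k},\qquad|f(\hat x_k)-f^*|\le\mathrm{poly}(m)\,BL\,\frac{\log k}{k}.$$

**Proof.** Take $\tau=1/k$, with $N$ and $R_t$ defined as above. Every iteration has $g(x_i)'(\nu-\mu_i)\le m$. If $k\le K_0$, then (1) holds with $\epsilon=m\le mK_0/k$, and the result follows from (8) and Lemma 1.

Otherwise, run the stages and then post each $u^t$, $t\le N$, exactly $\lfloor w_t(k-K_0)\rfloor$ times. Post $0$ in the remaining iterations, of which there are at most $N+1$. On the event of Proposition 2 we have $|R_t|\le8m^2$, so (2) and (9) give
$$\sum_{i<k}g(x_i)'(\nu-\mu_i)\le m(K_0+N+1)+29m^2+8m^2N\le\mathrm{poly}(m)\log k.$$
Lemma 1 completes the proof. ■

Finally, we show that centralization cannot improve the order of Proposition 3 in $\epsilon$. It can improve that of Proposition 4 in $k$ by at most the logarithm.

**Proposition 5** For $b\in[\frac1{2m},\frac1m]^m$, consider the problem with
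$$X=\Big\{x\ge0\ \Big|\ \sum_jx_j\le1\Big\},\qquad f(x)=-\sum_jx_j,\qquad g(x)=x-b,$$
and let all responses be vertices of $X$. Assumptions 1 and 2 hold with $B=4m$ and $L=1$. Suppose that a dual method, centralized or not, outputs an average $x$ of $k$ responses with fixed weights. Suppose that for every $b$, with positive probability, $\|g(x)^+\|_1\le\delta$ and $f(x)\le f^*+\delta$. Then
$$k\ge\frac{m\ln(1/(12m\delta))}{\ln(m+1)}.$$
If the weights are equal and $k\ge2m$, then $\delta\ge1/(6k)$.

**Proof.** For the assumptions, take $\bar x=0$ and $\bar\mu=0$. Since $f^*=-\sum_jb_j$, a successful output satisfies
$$\|x-b\|_1=2\|g(x)^+\|_1+f(x)-f^*\le3\delta.$$
There are at most $(m+1)^k$ possible outputs. The cubes of side $6\delta$ centered at them must cover a cube of side $1/(2m)$. Comparing volumes gives the first bound.

With equal weights, the first coordinate of $x$ is a multiple of $1/k$. When $k\ge2m$, we can choose $b_1$ halfway between two such multiples, which gives the second bound. ■

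## 6 Conclusions

We have shown that the information available to the dual subgradient method suffices for linear convergence, once the controllers share a clock and a random seed. Under the Slater condition and bounded subgradients, local price rules and a fixed moving average give an $\epsilon$-accurate primal solution in $\mathrm{poly}(m)\log(1/\epsilon)$ iterations. The users solve the same problems as in the subgradient method and need no proximal terms.

The method is synchronous, relies on exact responses, and uses polynomials of high degree that we have not tried to reduce. Proposition 5 only shows that the coefficient of $\log(1/\epsilon)$ must be at least of order $m/\log m$. We do not know its true order, or whether a deterministic decentralized method can converge linearly on this class of problems.
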